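# Strategically Robust Linear Quadratic Dynamic Games by a Single Backward Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the equilibrium theorem of Velasevic, Lanzetti, and Mazumdar for finite-horizon, discrete-time strategically robust linear quadratic games. The theorem assumes two definiteness conditions and one invertibility condition along a coupled Riccati recursion. It states that the linear policies produced by the recursion form the unique subgame-perfect equilibrium, and that the worst-case adversaries are linear and unique in the same sense. The original proof promotes each adversary to a player and studies saddle points of the enlarged game. We instead maximize the adversary out, one stage at a time. This leaves a static convex game, and one backward induction then gives existence and uniqueness together. The argument also shows that, when the other two conditions hold, the definiteness condition on the players can be weakened to a Schur complement condition that is necessary and sufficient for existence.

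## I. Introduction

Linear quadratic dynamic games owe much of their usefulness to the fact that their feedback equilibria come from Riccati equations [3]. These equilibria presume that every player knows the policies of the others. Velasevic, Lanzetti, and Mazumdar [1] relax this premise. In their model, each player is evaluated against a fictitious adversary who takes over the other players' inputs and pays a quadratic price for altering them. Their main theorem shows that, under definiteness and invertibility conditions, a Riccati recursion still delivers the unique subgame-perfect equilibrium.

The proof in [1] passes to an augmented game in which players and adversaries move simultaneously, and relates it to the original game through the theory of zero-sum dynamic games [6]. A backward induction constructs a candidate saddle point. A second induction, for an auxiliary regulator problem, verifies one saddle inequality, and the other is left as analogous. A separate argument then gives uniqueness.

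This paper works in the original game, where the adversary moves last. Once the players' policies are fixed, the adversary simply maximizes over a sequence of vectors, and this can be done one vector at a time. At each stage, the players are left with a static convex game whose Nash equilibrium is a necessary and sufficient description of equilibrium play. There is therefore no candidate to verify.

> **Contributions.** We prove [1, Thm. 1] in full, under its own assumptions and for history-dependent policies. The proof consists of one static lemma, one induction, and a telescoping sum. It uses no augmented game, exchange of minimum and maximum, or regulator theory, and it invokes no external theorem beyond elementary calculus and convexity. As a by-product, we find the exact curvature condition on the players, given the adversaries' concavity condition and the invertibility condition.

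**Related work:** The model, the theorem, and the stacked first-order conditions are due to [1], which builds on strategic robustness in static games [4] and risk aversion in Markov games [5]. The sequel [2, Thm. 6] restates the theorem and, by its own account, also works through the augmented game. Our step-by-step comparison is with the proof in [1].

The ideas we use are classical. Reduction to stage games is the usual route to feedback Nash equilibria [3, Ch. 6], and our induction contains the standard proof of the one-shot deviation principle [7]. The recursion for worst-case costs is that of robust dynamic programming [8], [9]. Closest in method is the work of Hansen and Sargent [10], who maximize a penalized adversary out of a linear quadratic Bellman equation; see [11] for two-player games. There the disturbance is exogenous, whereas here its penalty depends on the other players' inputs. Differentiating through the maximum is the envelope argument [12], which here is just the chain rule. Our contribution is to show that these ideas alone give the whole theorem.

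## II. Strategically robust dynamic equilibria

We recall the model of [1]. There are $N$ players and a finite horizon $T$. The state $x_t\in\mathbb R^n$ obeys $x_{t+1}=A_tx_t+\sum_j B_t^ju_t^j$, where $u_t^j\in\mathbb R^{n_j}$ is the input of player $j$. We write $u=(u^1,\dots,u^N)$ and $\|x\|_Q^2=x^\top Qx$ for symmetric $Q$. The superscript $-i$ stacks the objects of all players other than $i$, side by side in the case of $B_t^{-i}$.

The adversary of player $i$ replaces $u^{-i}$ by a vector $d$ of the same dimension. The resulting next state and stage cost are

$$
f_t^i(x,u,d)=A_tx+B_t^iu^i+B_t^{-i}d, \tag{1}
$$

$$
\ell_t^i(x,u,d)=\|x\|_{Q_t^i}^2+\|u^i\|_{R_t^i}^2-\|d\|_{S_t^i}^2-\|d-u^{-i}\|_{M_t^i}^2, \tag{2}
$$

where $Q_t^i,S_t^i\succeq0$ and $R_t^i,M_t^i\succ0$.

A *history of time $t$* is a tuple $h=(x_0,\dots,x_t)\in(\mathbb R^n)^{t+1}$. A *policy* specifies, for each $t<T$, a measurable map from histories of time $t$ to inputs. For a profile $\pi=(\pi^1,\dots,\pi^N)$ of policies, the robust cost of player $i$ from $h$ onward is

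$$
J_t^i(\pi;h)=\sup_{\sigma^i}\Big\{\|x_T\|_{Q_T^i}^2+\sum_{s=t}^{T-1}\ell_s^i(x_s,u_s,d_s)\Big\}\in(-\infty,+\infty]. \tag{3}
$$

The supremum is over the adversary's policies, and for $s\ge t$,

$$
u_s=\pi_s(x_0,\dots,x_s),\qquad d_s=\sigma_s^i(x_0,\dots,x_s),\qquad x_{s+1}=f_s^i(x_s,u_s,d_s).
$$

For $t=0$, this is the strategically robust cost of [1].

**Definition 1 (equilibrium).** A profile $\pi$ is an *equilibrium at $h$*, a history of time $t$, if

$$
J_t^i(\pi;h)\le J_t^i(\tilde\pi^i,\pi^{-i};h)\qquad\text{for every player $i$ and every policy }\tilde\pi^i .
$$

It is a *strategically robust dynamic equilibrium* if it is an equilibrium at the given initial state $x_0$. It is *subgame perfect* if it is an equilibrium at every history.

**Remark 1 (histories).** One may prefer to admit only the histories that can be reached from the given $x_0$. This set is closed under the transitions (1), so the proofs below apply unchanged, with policies compared on that set.

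## III. Existence, uniqueness, and computation

The recursion of [1] starts from $P_T^i=Q_T^i$. Given $P_{t+1}^1,\dots,P_{t+1}^N$, set

$$
\begin{aligned}
H_t^{u^i,u^i}&=R_t^i+(B_t^i)^\top P_{t+1}^iB_t^i, &\quad H_t^{u^i,d^i}&=(B_t^i)^\top P_{t+1}^iB_t^{-i},\\
H_t^{d^i,d^i}&=M_t^i+S_t^i-(B_t^{-i})^\top P_{t+1}^iB_t^{-i}, & H_t^{d^i,u^i}&=-(H_t^{u^i,d^i})^\top,\\
G_t^{u^i}&=-(B_t^i)^\top P_{t+1}^iA_t, & G_t^{d^i}&=(B_t^{-i})^\top P_{t+1}^iA_t .
\end{aligned}
$$

Split $M_t^i$ into column blocks so that $M_t^iu^{-i}=\sum_{j\ne i}M_t^{i,j}u^j$. Let $H_t$ be the block matrix indexed by $(u^1,d^1,\dots,u^N,d^N)$ that has the $H$-blocks above, the block $-M_t^{i,j}$ in position $(d^i,u^j)$ for $j\ne i$, and zeros elsewhere. Stack the $G$-blocks in the same order to form $G_t$. When $H_t$ is invertible, define

$$
\operatorname{col}(K_t^1,L_t^1,\dots,K_t^N,L_t^N)=H_t^{-1}G_t \tag{4}
$$

and, with $F_t^i=A_t+B_t^iK_t^i+B_t^{-i}L_t^i$,

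$$
\begin{aligned}
P_t^i={}&Q_t^i+(K_t^i)^\top R_t^iK_t^i-(L_t^i)^\top S_t^iL_t^i\\
&-(L_t^i-K_t^{-i})^\top M_t^i(L_t^i-K_t^{-i})+(F_t^i)^\top P_{t+1}^iF_t^i .
\end{aligned}\tag{5}
$$

We write $K_t=\operatorname{col}(K_t^1,\dots,K_t^N)$.

> **Theorem 1 (existence, uniqueness, and computation; [1, Thm. 1]).** Suppose that $H_t^{u^i,u^i}\succ0$, $H_t^{d^i,d^i}\succ0$, and $H_t$ is invertible, for all $i$ and all $t<T$. Define $\bar\pi_t^i(h)=K_t^ix_t$ and $\bar\sigma_t^i(h)=L_t^ix_t$.
>
> (i) The profile $\bar\pi$ is a subgame-perfect strategically robust dynamic equilibrium, and it is the only one. Its costs are $J_t^i(\bar\pi;h)=\|x_t\|_{P_t^i}^2$.
>
> (ii) For $\pi=\bar\pi$, a policy $\sigma^i$ attains the supremum in (3) if and only if $d_s=L_s^ix_s$ for all $s\ge t$ along the trajectory that it generates from $h$. In particular, $\bar\sigma^i$ is the unique adversarial policy that is optimal at every history.

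We close this section with a comment on the assumptions. The condition $H_t^{u^i,u^i}\succ0$ makes the stage cost of player $i$ convex for each fixed adversarial input. Our proof needs convexity only after the adversary has responded, and this weaker requirement is exact.

**Proposition 2 (exact curvature condition).** Suppose that $H_t^{d^i,d^i}\succ0$ and $H_t$ is invertible, for all $i$ and all $t<T$. Then a subgame-perfect strategically robust dynamic equilibrium exists if and only if

$$
W_t^i:=H_t^{u^i,u^i}+H_t^{u^i,d^i}\big(H_t^{d^i,d^i}\big)^{-1}\big(H_t^{u^i,d^i}\big)^\top\succeq0\qquad\text{for all $i$ and all }t<T.
$$

In that case, conclusions (i) and (ii) of Theorem 1 hold.

## IV. Proofs

### A. Proof of Theorem 1

We first solve a static game, and then show by induction that the dynamic game reduces to it.

#### 1) The stage game

Fix $t<T$ and $x\in\mathbb R^n$, and put

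$$
q^i(u,d)=\ell_t^i(x,u,d)+\|f_t^i(x,u,d)\|_{P_{t+1}^i}^2,\qquad \phi^i(u)=\sup_d q^i(u,d).
$$

The *stage game at $(t,x)$* is the static $N$-player game in which player $i$ chooses $u^i$ to minimize $\phi^i(u)$.

**Lemma 3 (stage game).** Under the assumptions of Theorem 1, the stage game has exactly one Nash equilibrium, $u=K_tx$. At this point, $q^i(u,\cdot)$ has the unique maximizer $L_t^ix$, and $\phi^i(u)=\|x\|_{P_t^i}^2$.

*Proof.* Differentiating gives

$$
\begin{aligned}
\tfrac12\nabla_{u^i}q^i(u,d^i)&=H_t^{u^i,u^i}u^i+H_t^{u^i,d^i}d^i-G_t^{u^i}x,\\
-\tfrac12\nabla_{d}\,q^i(u,d^i)&=H_t^{d^i,u^i}u^i+H_t^{d^i,d^i}d^i-M_t^iu^{-i}-G_t^{d^i}x.
\end{aligned}\tag{6}
$$

Since $H_t^{d^i,d^i}\succ0$, the function $q^i(u,\cdot)$ has a unique maximizer $\delta^i(u)$. It is the zero of the second line of (6), so it is affine in $u$. As $\nabla_dq^i$ vanishes there, the chain rule applied to $\phi^i(u)=q^i(u,\delta^i(u))$ yields

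$$
\nabla_{u^i}\phi^i(u)=(\nabla_{u^i}q^i)(u,\delta^i(u)). \tag{7}
$$

Since $H_t^{u^i,u^i}\succ0$, the function $\phi^i$ is a supremum of functions convex in $u^i$, and so it is convex in $u^i$. Thus $u^i$ is a best response to $u^{-i}$ exactly when (7) vanishes.

Consequently, both lines of (6) vanish for all $i$ if and only if $u$ is a Nash equilibrium and $d^i=\delta^i(u)$ for all $i$. Stacked, these equations read $H_t\operatorname{col}(u^1,d^1,\dots,u^N,d^N)=G_tx$. By (4), their only solution is $u^i=K_t^ix$, $d^i=L_t^ix$. Finally, (5) says that $q^i(K_tx,L_t^ix)=\|x\|_{P_t^i}^2$. ∎

#### 2) Backward induction

In (3), a policy $\sigma^i$ matters only through the sequence $(d_t,\dots,d_{T-1})$ that it generates, and every sequence is generated by a policy made of constant maps. The supremum is therefore over sequences. Taking it first over $d_{t+1},\dots,d_{T-1}$ gives, for every profile $\pi$ and with $u=\pi_t(h)$,

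$$
J_t^i(\pi;h)=\sup_d\Big\{\ell_t^i(x_t,u,d)+J_{t+1}^i\big(\pi;(h,f_t^i(x_t,u,d))\big)\Big\}. \tag{8}
$$

We prove the following statement for $t=T,\dots,0$. The case $t=0$ gives part (i).

> $(C_t)$ A profile $\pi$ is an equilibrium at all histories of time at least $t$ if and only if $\pi_s=\bar\pi_s$ for all $t\le s<T$. In that case, $J_t^i(\pi;h)=\|x_t\|_{P_t^i}^2$ for all $i$ and all $h$ of time $t$.

Statement $(C_T)$ holds because $J_T^i(\pi;h)=\|x_T\|_{Q_T^i}^2$ for every $\pi$.

Assume $(C_{t+1})$. Each of the two conditions in $(C_t)$ implies its counterpart in $(C_{t+1})$, so we need only consider profiles $\pi$ that satisfy those equivalent counterparts. Let $\tilde\pi=(\tilde\pi^i,\pi^{-i})$ be any unilateral deviation. At every history $h'$ of time $t+1$, we then have

$$
J_{t+1}^i(\tilde\pi;h')\ \ge\ J_{t+1}^i(\pi;h')=\|x_{t+1}\|_{P_{t+1}^i}^2,
$$

with equality if $\tilde\pi$ agrees with $\pi$ after time $t$. Fix $h$ of time $t$, and let $\phi^i$ be the costs of the stage game at $(t,x_t)$. Inserting the last display into (8) gives

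$$
J_t^i(\tilde\pi;h)\ \ge\ \phi^i(\tilde\pi_t(h)),\quad\text{with equality if $\tilde\pi$ agrees with $\pi$ after time $t$.} \tag{9}
$$

In particular, $J_t^i(\pi;h)=\phi^i(\pi_t(h))$. By the inequality in (9), a deviation that is profitable at $h$ gives a profitable deviation in the stage game. By the equality, a profitable stage deviation, played as a constant map at time $t$ and followed by $\pi^i$, is profitable at $h$. Hence

$$
\pi\text{ is an equilibrium at }h\iff\pi_t(h)\text{ is a Nash equilibrium of the stage game at }(t,x_t). \tag{10}
$$

By Lemma 3, the right side holds if and only if $\pi_t(h)=K_tx_t$, and then $J_t^i(\pi;h)=\|x_t\|_{P_t^i}^2$. As $h$ was arbitrary, $(C_t)$ follows.

For part (ii), let the players follow $\bar\pi$, and take any $\sigma^i$. Lemma 3 at $(s,x_s)$ gives

$$
\ell_s^i(x_s,u_s,d_s)\le\|x_s\|_{P_s^i}^2-\|x_{s+1}\|_{P_{s+1}^i}^2,
$$

with equality if and only if $d_s=L_s^ix_s$. Summing over $s=t,\dots,T-1$ shows that the expression in braces in (3) equals its supremum $\|x_t\|_{P_t^i}^2$ exactly when $d_s=L_s^ix_s$ for all these $s$. So $\bar\sigma^i$ is optimal at every history, and the case $s=t$ shows that any such policy satisfies $\sigma_t^i(h)=L_t^ix_t$. ∎

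### B. Proof of Proposition 2

By (6), the Jacobian of $\delta^i$ with respect to $u^i$ is $(H_t^{d^i,d^i})^{-1}(H_t^{u^i,d^i})^\top$. By (7), the quadratic function $\phi^i$ therefore has Hessian $2W_t^i$ in $u^i$. The assumption $H_t^{u^i,u^i}\succ0$ was used only to make $\phi^i$ convex in $u^i$. So, if every $W_t^i\succeq0$, the proof of Theorem 1 applies unchanged.

Otherwise, let $t$ be the last time at which $W_t^i\not\succeq0$ for some $i$. The induction still gives $(C_{t+1})$, and hence (10) holds at time $t$ for any subgame-perfect profile. But $\phi^i$ is unbounded below in $u^i$, so the stage game has no Nash equilibrium. Thus no subgame-perfect profile exists. ∎

## V. An example without a saddle point

We now exhibit a game that the direct argument solves although its equilibrium does not come from a saddle point. Take $N=T=2$ and the scalar dynamics

$$
x_1=x_0+u_0^1+u_0^2,\qquad x_2=2x_1+u_1^2,
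$$

where superscripts index players. Let $Q_2^2=1$, $S_1^1=M_1^1=2$, $R_0^1=3/4$, and $M_0^2=3$. All other weights $Q,S$ are $0$, and all other weights $R,M$ are $1$.

At $t=1$, the assumptions of Theorem 1 hold. We find $(K_1^1,L_1^1,K_1^2,L_1^2)=(0,-\tfrac12,-1,0)$, $P_1^1=-1$, and $P_1^2=2$. At $t=0$,

$$
H_0=\begin{bmatrix}-\tfrac14&-1&0&0\\ 1&2&-1&0\\ 0&0&3&2\\ -3&0&-2&1\end{bmatrix},\qquad \det H_0=\tfrac{19}{2},\qquad W_0^1=\tfrac14,\qquad W_0^2=7 .
$$

Both blocks $H_0^{d^i,d^i}$ are positive, so Proposition 2 gives a unique subgame-perfect equilibrium $\bar\pi$.

Now fix $\bar\pi^2$ and any adversarial policy $\sigma^1$. The input $d_0=\sigma_0^1(x_0)$ does not depend on $u_0^1$. By following $\bar\pi^1$ at time $1$, player 1 pays at most $q^1(u_0,d_0)$, and this tends to $-\infty$ as $|u_0^1|\to\infty$ because $H_0^{u^1,u^1}=-\tfrac14$. The zero-sum game between player 1 and its adversary therefore has no saddle point.
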